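# Reversibility and Starvation in Utility-Optimal Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-optimal CSMA needs no message passing, but it starves links in the short term. We determine what forces this, for asynchronous, collision-free scheduling in steady state. The *fairness horizon* is the window length needed for throughputs to come within a small fixed $\delta$ of the optimum, on average over links, at a bounded mean rate of transmissions per link. On worst-case networks with $L$ links and a sufficiently large fixed degree bound, the best horizon is $e^{\Theta(L)}$ for time-reversible protocols that use only carrier sensing, whatever their finite memory and tuning. It is $\Theta(L)$ for time-reversible schedulers that may exchange messages. It is $O(1)$ for carrier sensing without reversibility, given exact timers or memory that grows with $L$. On complete bipartite networks, carrier sensing with bounded memory and exponential timers has an exponential horizon even without reversibility.

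## I. Model and Algorithm

### A. Network model and optimization problem

A network is a graph on a set $\mathcal L$ of $L$ links, with maximum degree at most $\Delta$. Adjacent links interfere, and $N[l]$ consists of $l$ and its neighbors. A *schedule* is an independent set. A rate vector is *feasible* if it is a convex combination of indicator vectors of schedules.

The utility $U:[0,1]\to[-\infty,\infty)$ is continuous and increasing, and it is finite and strictly concave on $(0,1]$. This includes $U=\log$. We write $\bar\gamma$ for the feasible vector that maximizes $\sum_lU(\gamma_l)$.

Time is continuous and sensing is instantaneous, so there are no collisions. For a stationary process of schedules $\sigma(t)$, put
$$
\operatorname{err}(T)=\frac1L\sum_l\mathbb E\Big|\frac1T\int_0^T\sigma_l(t)\,dt-\bar\gamma_l\Big|,\qquad T_\delta=\inf\{T>0:\operatorname{err}(T)\le\delta\}.
$$
We call $T_\delta$ the *fairness horizon*. If $\operatorname{err}(T)\le\delta$, the long-run rates $\gamma_l=\mathbb E\sigma_l$ satisfy $\|\gamma-\bar\gamma\|_1\le\delta L$. A short horizon therefore means both efficiency and short-term fairness.

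Building on Jiang and Walrand [2], Liu, Yi, Proutière, Chiang and Poor [1] proved that adaptive CSMA converges to a nearly optimal equilibrium. They also argued that such message-free algorithms pay for efficiency with short-term starvation. Their index is based on the mean gap between transmissions. Without collisions, that mean depends only on throughput and packet length, so we use windows instead.

Exponential slowness is known for particular dynamics: local chains for the hard-core model on bipartite expanders [3], [4], and fixed-rate CSMA on dense partite networks [5], [6]. The hardness theorem of [7] covers general algorithms, but it is conditional and concerns performance from start-up. On the positive side, [8] and [9] treat geometric networks. Virtual multi-channel CSMA [10] and delayed CSMA [11] reduce starvation on general networks, using slotted time and control signalling.

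This paper asks whether starvation is really the price of giving up messages. Theorem 2 gives the best horizon on worst-case networks, for a large fixed $\Delta$ and a small fixed $\delta$, within the classes defined in Section I-B.

| | Carrier sensing only | Messages allowed |
|---|---|---|
| Reversible | $e^{\Theta(L)}$ | $\Theta(L)$ |
| Not necessarily reversible | $O(1)$ | $O(1)$ |

The lower bounds are unconditional. They allow any finite memory and any tuning to the network. To our knowledge, no earlier steady-state lower bound covers these classes. Theorem 3 adds that, on dense networks, giving up reversibility is not enough if memory stays bounded.

All performance guarantees concern the steady state and are averages over links. We do not claim that the steady state is reached quickly.

### B. Schedulers

A *scheduler* is a stationary, irreducible, finite Markov chain $Y(t)$ in continuous time, together with a map from its states to schedules. We write $\pi$ for its stationary law, $Q$ for its generator, and $j(y,y')=\pi(y)Q(y,y')$ for its fluxes. Two conditions are imposed.

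- Each jump switches at most one link on or off.
- Transmissions start at total mean rate at most $L$.

The second condition fixes the unit of time. Jumps that leave the schedule unchanged are free, so computation and messages cost nothing.

The *dissipation*, or entropy production per link, is
$$
\Sigma=\frac1L\sum_{y\ne y'}j(y,y')\log\frac{j(y,y')}{j(y',y)}\in[0,\infty].
$$
The scheduler is *reversible* if $j$ is symmetric, that is, if $\Sigma=0$.

A scheduler uses *carrier sensing only* if it has the following form. Its state is $y=(y_l)_{l\in\mathcal L}$, each local state is labelled on or off, and each jump changes one coordinate. Link $l$ moves from $a$ to $b$ at rate $q_l^0(a,b)$ when none of its neighbors is on, and at rate $q_l^1(a,b)$ otherwise. The state space $\Omega$ is a closed communicating class of these dynamics. The local states and rates may differ between links and may depend on the whole network.

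### C. Echo CSMA

The following algorithm has three parameters: an integer $K\ge3$, a number $V>0$, and a continuous function $\tilde U:[0,1]\to\mathbb R$. When $U(0)$ is finite we take $\tilde U=U$.

**Algorithm 1.**

1. Packets have length 1. Link $l$ keeps the number $k_l$ of packets that it started in the last $K$ time units.
2. Link $l$ is *enabled* at time $t$ if no link of $N[l]$ is active at time $t$, and none was active at time $t-(K-1)$.
3. While it is enabled and $k_l<K$, link $l$ starts a packet at rate
$$
\exp\Big\{V\Big[\tilde U\Big(\frac{k_l+1}K\Big)-\tilde U\Big(\frac{k_l}K\Big)\Big]\Big\}.
$$

A link needs only its own history and a record of its carrier-sense bit. Timers must run at the same speed, but there are no slots and no common time origin. Weighting a bundle of schedules by its utility is the idea of [10], and consulting the channel a fixed time earlier is the idea of [11]. Algorithm 1 combines them in unslotted time without control signalling. Section III gives a finite-state version.

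## II. Convergence Proof

The back-off rates in Algorithm 1 change as fast as the schedule does, so time scales do not separate. Instead, we identify the stationary law exactly, by wrapping the last $K$ time units around a circle.

**Theorem 1.** *For every $\delta\in(0,1)$ there are parameters $K,V,\tilde U$, depending only on $U,\delta,\Delta$, with the following property. On every network of maximum degree at most $\Delta$, and from every initial state, Algorithm 1 converges in total variation to a unique steady state, in which $\operatorname{err}(K)\le\delta$.*

*If $U(0)$ is finite, the parameters do not depend on $\Delta$. If $U\in C^2[0,1]$ and $U''<0$, one can take $K=O(\delta^{-2})$.*

*Proof.* It suffices to obtain error $3\delta$. We first choose $\tilde U$ and $K$, then find the stationary law, and finally estimate its error.

**Step 1.** Write $\Phi(\gamma)=\sum_l\tilde U(\gamma_l)$.

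**Lemma 1 (Short frames).** *There are $\tilde U$, $\kappa>0$ and $K\ge\max(3,1/\delta)$, with the dependence stated in Theorem 1, such that in every network:*

*(i) each feasible $\gamma$ with $\Phi(\gamma)\ge\Phi(\bar\gamma)-2\kappa L$ satisfies $\|\gamma-\bar\gamma\|_1\le\delta L$;*

*(ii) there are schedules $m_1,\dots,m_K$, with $m_K=\emptyset$, whose average $\hat\gamma$ satisfies $\Phi(\hat\gamma)\ge\Phi(\bar\gamma)-\kappa L$.*

By strict concavity and compactness, there is $c>0$ such that $U(\frac{a+b}2)-\frac12(U(a)+U(b))\ge c$ whenever $|a-b|\ge\delta/4$. The midpoint of $\gamma$ and $\bar\gamma$ is feasible, so
$$
\sum_l\big(U(\bar\gamma_l)-U(\gamma_l)\big)\ge2c\,\#\{l:|\gamma_l-\bar\gamma_l|\ge\delta/4\}.
$$
A utility loss of at most $c\delta L/2$ therefore implies $\|\gamma-\bar\gamma\|_1\le\delta L/2$. If $U(0)$ is finite, this proves (i) with $\kappa=c\delta/8$.

Otherwise set $\tilde U(a)=U\big((1-\eta)a+\frac\eta{\Delta+1}\big)$. The constant vector $1/(\Delta+1)$ is feasible, by greedy coloring. Concavity gives
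$$
\Phi(\bar\gamma)\ge\sum_lU(\bar\gamma_l)-\eta L\big(U(1)-U(\tfrac1{\Delta+1})\big).
$$
For a small enough $\eta\le\delta/2$, we obtain (i) by applying the previous paragraph to $(1-\eta)\gamma+\frac\eta{\Delta+1}\mathbf 1$.

For (ii), sample $m_1,\dots,m_{K-1}$ independently from a law with marginals $\bar\gamma$. Then $\hat\gamma_l$ has bias and variance at most $1/K$. Since $\tilde U$ is uniformly continuous, (ii) holds in expectation for large $K$, and hence for some sample. In the $C^2$ case, strong concavity gives (i) with $\kappa$ of order $\delta^2$, and the expected sampling loss is $O(L/K)$. This proves Lemma 1.

**Step 2.** Let $\omega$ be the set of pairs (link, age) of the packets started in the last $K$ time units. Regard ages as points of the circle $\mathbb R/K\mathbb Z$. Call $\omega$ *separated* if any two of its points on equal or adjacent links are at circular distance at least 1.

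A packet is active now if its age is below 1. It was active $K-1$ time units ago if its age is between $K-1$ and $K$. So, apart from boundary cases of measure zero, link $l$ is enabled exactly when adding $(l,0)$ keeps $\omega$ separated. Define
$$
\psi(\omega)=\mathbf 1\{\omega\text{ is separated}\}\,e^{V\Phi(k/K)},\qquad k=(k_l)_l.
$$
In a separated state, link $l$ starts a packet at rate $\psi(\omega\cup\{(l,0)\})/\psi(\omega)$.

Let $\pi$ have density $\psi/Z$ with respect to the unit-rate Poisson process on $\mathcal L\times[0,K)$. It is invariant under rotations of the circle. We claim that it is stationary for the semigroup $P_t$ of the algorithm.

For small $u$, let $I=[K-u,K)$, and let $\omega^o$ be the part of $\omega$ outside $I$. Let $\mathcal K_u$ resample the points in $I$ from their $\pi$-conditional law given $\omega^o$, and then rotate by $u$. This kernel preserves $\pi$. Up to $O(u^2)$ in total variation, it adds at most one point $(l,z)$, with density $\psi(\omega^o\cup\{(l,z)\})/\psi(\omega^o)$.

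If $\omega$ has no point in $I$, the same description applies to $P_u$. Otherwise both kernels return the rotated $\omega^o$ with probability $1-O(u)$, and this case has $\pi$-probability $O(u)$. Hence $\|\pi P_u-\pi\|=O(u^2)$. It follows that
$$
\|\pi P_t-\pi\|\le r\,\|\pi P_{t/r}-\pi\|\to0\qquad(r\to\infty),
$$
which proves the claim.

The start rates are bounded. From any state, there is thus a fixed positive probability that no packet starts for $K+1$ time units, which empties all memories. Doeblin's theorem gives uniqueness and convergence.

**Step 3.** For $i<K$ and $l\in m_i$, place one point of link $l$ in the arc of length $1/K$ that begins at $(i-1)(1+1/K)$. Place no other points. These configurations are separated and have Poisson probability at least $(eK)^{-KL}$. Thus $Z\ge(eK)^{-KL}e^{V\Phi(\hat\gamma)}$, and
$$
\pi\big\{\Phi(k/K)<\Phi(\bar\gamma)-2\kappa L\big\}\le\big((eK)^Ke^{-V\kappa}\big)^L\le\delta
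$$
once $V$ is large enough in terms of $K,\kappa,\delta$.

A separated $\omega$ defines a periodic schedule, so $k/K$ is feasible. The throughput of $l$ over the last $K$ time units is within $1/K$ of $k_l/K$. Lemma 1(i) now gives $\operatorname{err}(K)\le3\delta$. ∎

## III. Short-term fairness vs. reversibility

Algorithm 1 is far from reversible. The next theorem shows that this cannot be avoided. The main difficulty is that a protocol may have arbitrary hidden states and arbitrarily unequal rates.

For a class of schedulers, let $T^*(L)$ be the maximum, over networks with $L$ links and degree at most $\Delta$, of the infimum of $T_\delta$ over the class.

**Theorem 2.** *There are absolute constants $\Delta_0$ and $\delta_0>0$ such that the following holds for every fixed $U$, $\Delta\ge\Delta_0$ and $0<\delta\le\delta_0$, as $L\to\infty$.*

*(a) For reversible schedulers that use carrier sensing only, $T^*(L)=e^{\Theta(L)}$.*

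*(b) For all reversible schedulers, $T^*(L)=\Theta(L)$. The upper bound is attained by a rule that is the same at every link, reads only states within two hops, and depends only on $U,\delta,\Delta,L$.*

*(c) For all schedulers that use carrier sensing only, $T^*(L)=O(1)$. The number of local states may grow with $L$.*

*(d) For all schedulers with dissipation at most $\Sigma_0$, $T^*(L)=\Theta(\min\{L,\Sigma_0^{-1/2}\})$, uniformly in $\Sigma_0\in(0,1]$.*

*Proof.* Steps 1–4 prove the lower bounds, all on one network. Steps 5–7 prove the upper bounds.

**Step 1: the network.** Fix an absolute constant $\epsilon\le1/100$, small enough for Lemma 3 below. Put
$$
d=\lceil2/\epsilon^2\rceil,\qquad\Delta_0=d+2,\qquad\delta_0=\frac{\epsilon^2}{7(d+1)},\qquad n=\lfloor L/6\rfloor.
$$
The *core* is a bipartite graph of degree at most $d$, with sides $A$ and $B$ of size $n$, such that

(E) any two sets of at least $\epsilon n$ links on opposite sides are joined by an edge.

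Such a graph exists, because a union of $d$ random perfect matchings violates (E) with probability at most $4^ne^{-\epsilon^2dn}<1$.

Complete each core link to a triangle with two new links. Add at most five isolated links to reach $L$. The network is 3-colorable, and the rates in a triangle sum to at most 1. Hence $\bar\gamma_l=1/3$ on all triangles.

Let $a(t)$ and $b(t)$ count the active links of $A$ and $B$. By (E), $\min(a,b)<\epsilon n$ at all times.

In Steps 2–4 we assume $\operatorname{err}(T)\le\delta_0$. By Markov's inequality, with probability at least $1/2$,
$$
\frac1T\int_0^Ta(t)\,dt\ge\frac n4\quad\text{and}\quad\frac1T\int_0^Tb(t)\,dt\ge\frac n4.\tag{1}
$$
Links switch one at a time. So on the event (1), the window contains a *blackout*: a moment when both $a$ and $b$ are below $\epsilon n$.

**Step 2: lower bounds in (b) and (d).** Let $F=a-b$. On the event (1), $F\ge n/10$ for at least $1/8$ of the window, and $F\le-n/10$ for at least $1/8$ of it. Averaging over pairs of times and using stationarity, we find $t\le T$ with
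$$
\mathbb E|F_t-F_0|\ge n/320.\tag{2}
$$

We bound the left side by the forward–backward martingale decomposition [13]. Let $Q^*$ generate the reversed chain, and put $j^*(y,y')=j(y',y)$. The variables
$$
X=F_t-F_0-\int_0^tQF,\qquad X^*=F_0-F_t-\int_0^tQ^*F
$$
are terminal values of martingales for the chain and for its reversal. Each has second moment
$$
t\sum j(y,y')\big(F(y')-F(y)\big)^2\le2Lt.
$$
Moreover, $2(F_t-F_0)=X-X^*+\int_0^t(Q-Q^*)F$.

As in the speed limit of [14], the inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ gives $\sum(j-j^*)^2/(j+j^*)\le L\Sigma$. By Cauchy–Schwarz,
$$
\mathbb E|(Q-Q^*)F|\le\sum|j-j^*|\,|F(y')-F(y)|\le\sqrt{L\Sigma}\,\sqrt{4L}.
$$
Therefore $\mathbb E|F_t-F_0|\le\sqrt{2LT}+LT\sqrt\Sigma$. Together with (2), this yields $T=\Omega(\min\{L,\Sigma^{-1/2}\})$.

**Step 3: the effect of memory.** A *hard-core law* gives each schedule $m$ a probability proportional to $\lambda^m=\prod_{l\in m}\lambda_l$.

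**Lemma 2 (Forced product form).** *Consider a reversible scheduler that uses carrier sensing only, on a connected network with at least two links. Suppose that every link is sometimes on, and let $\mu$ be the law of the schedule. There are positive numbers $c,\lambda_l,r_l$ such that:*

*(i) $\mu(m)=c\lambda^m$ for every nonempty schedule $m$, and $\mu(\emptyset)\le c$;*

*(ii) for $l\in m$, the flux from $m$ to $m\setminus\{l\}$ is $r_l\,\mu(m)$.*

Let $S_l$ be the set of local states that link $l$ takes in $\Omega$. Call a move of $l$ *quiet* if it occurs in $\Omega$ with all neighbors off, and *loud* if it occurs with some neighbor on. These moves connect $S_l$, and loud moves join off-states. By reversibility, each move can be undone under the same signal. Since $\Omega$ is closed, a move is available whenever the link has the right state and signal.

Every on-state of $l$ is joined to an off-state by quiet moves. Indeed, $l$ is off in some state of $\Omega$, because a neighbor is sometimes on, and until $l$ first turns off all its moves are quiet. Call an off-state *ready* if quiet moves join it to an on-state. Call $y$ *silent* if all links are off.

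Suppose that $y\in\Omega$ is silent and that $l$ has a ready neighbor $k$. Then $l$ can follow any walk in $S_l$, with no net change in the other coordinates. It makes quiet moves directly. For a loud move, $k$ first walks to an on-state, then $l$ moves, and then $k$ retraces its steps.

Let $\nu_l(a)$ be the $\pi$-probability of $y$ with its $l$-th coordinate replaced by $a$. Multiply the detailed balance equations along the path just described. The factors of $k$ cancel, and we get
$$
\nu_l(a)\,q_l^i(a,b)=\nu_l(b)\,q_l^i(b,a)\tag{3}
$$
for every quiet move ($i=0$) and every loud move ($i=1$).

Start from any state with an active link, and switch all active links off by quiet moves. The result is silent and has a ready link. Readiness can then be spread along a spanning tree, so $\Omega$ contains a silent state $y^0$ in which all links are ready. Thus a function $\nu_l$ satisfying (3) exists for every $l$. By (3), no jump changes $\pi(y)/\prod_l\nu_l(y_l)$, so this ratio is constant on $\Omega$.

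It remains to find $\Omega$. Let $y\in\prod_lS_l$ have a nonempty schedule as its set of active links, and let $o$ be one of them. Form $y'$ by replacing each on-state with a ready state quietly joined to it. Starting from $y^0$, move $o$ to $y'_o$ with the help of a neighbor. Then move the other links to their states in $y'$, in order of decreasing distance from $o$. Each has a neighbor nearer to $o$ that is still ready. Finally, switch on the required links. This shows that $y\in\Omega$.

Hence (i) holds with $\lambda_l=\nu_l(\text{on})/\nu_l(\text{off})$. Given any schedule containing $l$, the state of $l$ has law $\nu_l$ conditioned to be on, which gives (ii). This proves Lemma 2.

**Step 4: lower bound in (a).** The numbers $\lambda_l$ are arbitrary, so the usual counting argument for equal $\lambda_l$ does not apply. We use entropy instead.

Let $H$ denote entropy and $h$ binary entropy, both in nats. For a hard-core law $\mu$, the function $\log\mu(m)$ on its support is an affine function $\Lambda$ of the indicator vector of $m$. If $\mu'$ has marginals $g'$ and its support lies in that of $\mu$, then Gibbs' inequality reads
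$$
\Lambda(g')\le-H(\mu'),\qquad\text{with equality for }\mu'=\mu.\tag{4}
$$

**Lemma 3 (Blackouts are rare).** *Let $\mu$ be a hard-core law on the core, with $\lambda_l\ge0$ and marginals $g_l$. Suppose that all but $3\epsilon n$ of the $g_l$ are within $2\epsilon$ of $1/3$, and that at most $\epsilon n/(d+1)$ exceed $3/8$. If $\epsilon$ is small enough and $n$ is large, then $\mu\{|m|\le6\epsilon n\}\le e^{-n/2}$.*

In this argument, $o(1)$ denotes terms that tend to zero with $\epsilon$, uniformly for large $n$. A schedule is specified by its larger side, a subset of that side, and fewer than $\epsilon n$ links of the other side. The subset has mean size $(2/3+o(1))n$. By subadditivity and concavity,
$$
H(\mu)\le n\,\big(h(2/3)+o(1)\big).
$$

Fix a schedule $S$ with $|S|\le6\epsilon n$ and $\mu(S)>0$, and put $g'=\frac45g+\frac15\mathbf 1_S$. Note that $g'_l\le1/2$ whenever $g_l\le3/8$. Set $w_l=1/2$ if $g'\le1/2$ at $l$ and at all its core neighbors, and $w_l=g'_l$ otherwise. Then $w_l\ge g'_l$, and $w_l+w_k\le1$ on every edge.

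Draw $\xi$ uniformly from $[0,1]$. Declare $l\in A$ eligible if $\xi<w_l$, and $l\in B$ eligible if $\xi>1-w_l$. Activate eligible links independently, with probabilities $g'_l/w_l$. This defines a law $\mu'$ on schedules with marginals $g'$.

All but $O(\epsilon n)$ of the $2n$ core links have $w_l=1/2$ and $g'_l=4/15+O(\epsilon)$. Conditioning on $\xi$ gives
$$
H(\mu')\ge\sum_lw_l\,h(g'_l/w_l)\ge n\,\big(h(8/15)-o(1)\big).
$$
Since $\Lambda$ is affine, (4) yields
$$
\log\mu(S)\le4H(\mu)-5H(\mu')\le n\,\big(4h(2/3)-5h(8/15)+o(1)\big)\le-(0.9-o(1))\,n.
$$
There are at most $e^{2nh(3\epsilon)}$ choices of $S$, and Lemma 3 follows.

Now take a reversible scheduler that uses carrier sensing only, with $\operatorname{err}(T)\le\delta_0$. At most $\epsilon n/(d+1)$ core links have $|\gamma_l-1/3|>\epsilon$. Delete the links that are never on.

By (E), a union of remaining components that contains $\epsilon n$ links of $A$ misses fewer than $\epsilon n$ remaining links of $B$. By (E) again, it then misses fewer than $\epsilon n$ remaining links of $A$. Add components one at a time until the union first contains $\epsilon n$ links of $A$. The last component $\mathcal C$ contains at least $(1-3\epsilon)n$ links of $A$. So $\mathcal C$ alone misses fewer than $\epsilon n$ remaining links on each side.

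The links of $\mathcal C$ form a reversible scheduler by themselves, and Lemma 2 applies to it. Let $\tilde\mu(m)=\lambda^m/Z$ be the corresponding hard-core law. Lemma 2(i) gives $\gamma_l\le\lambda_l(1+c)$ and $c\sum_l\lambda_l\le1$. Hence
$$
Z\ge1+\sum_l\lambda_l\ge\sum_{l\in\mathcal C}\gamma_l\ge n/2.
$$
Also $1\le cZ\le Z/(Z-1)$. It follows that $\mu\le2\tilde\mu$, and that the marginals $g_l$ of $\tilde\mu$ satisfy $g_l\le\gamma_l\le g_l+O(1/n)$.

The restriction of $\tilde\mu$ to the core is again hard-core. Its parameters are $\lambda_l/(1+\lambda_{l'}+\lambda_{l''})$, where $l',l''$ complete the triangle of $l$ and $\lambda=0$ outside $\mathcal C$. Call a core link *good* if it lies in $\mathcal C$ and $|\gamma_l-1/3|\le\epsilon$. At most $3\epsilon n$ core links are not good, so Lemma 3 applies.

Let $\mathcal B$ be the event that at most $2\epsilon n$ good links are active. Every blackout lies in $\mathcal B$. The schedules in $\mathcal B$, or one switch away from it, have total probability at most $2e^{-n/2}$.

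The process enters $\mathcal B$ only when a good link stops. Since $\sum_lr_l\gamma_l\le L$, the $r_l$ of good links sum to at most $4L$. By Lemma 2(ii) and Step 1,
$$
\tfrac12\le\mathbb P(\mathcal B\text{ is visited in }[0,T])\le(2+8LT)\,e^{-n/2}.
$$
Thus $T\ge e^{\Omega(L)}$.

**Step 5: upper bound in (a).** From here on the network is arbitrary, and $C$ denotes constants depending only on $U,\delta,\Delta$. It suffices to reach an error that is an absolute multiple of $\delta$.

For a reversible chain with Dirichlet form $\mathcal E$, the spectral theorem gives the following standard bound [15]:
$$
\langle g,f\rangle_\pi^2\le D\,\mathcal E(f)\ \text{ for all }f\quad\Longrightarrow\quad\mathbb E\Big(\frac1T\int_0^Tg\Big)^2\le\frac{2D}T.\tag{5}
$$

Let $\zeta=\delta/(2(\Delta+1))$ and $g=(1-\delta)\bar\gamma+\zeta\mathbf 1$. Every vector within $\zeta$ of $g$ in the maximum norm is feasible. Every interior point of the feasible set is the marginal vector of a hard-core law [2], so this holds for $g$.

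Apply (4) with $g'_l=g_l+\zeta\operatorname{sign}(\log\lambda_l)$. It gives $\zeta\sum_l|\log\lambda_l|\le L\log2$, so every schedule has probability at least $e^{-CL}$.

Run CSMA with start rates $\lambda_l$ and stop rate 1. Each transition has flux at least $e^{-CL}$, and any two schedules are joined by at most $2L$ transitions. Hence $\operatorname{Var}f\le2Le^{CL}\mathcal E(f)$. By (5), the horizon is $e^{O(L)}$.

**Step 6: upper bound in (b).** The links will store a frame, and keep nearly equal phases that point into it. A common rotation of the phases costs nothing, as in the rotator models of [16], so the network can diffuse through its frame.

Take $K,\tilde U,\kappa$ from Lemma 1, and let $M=\max(L,\lceil1/\delta\rceil)$. Link $l$ stores:

- a set $x_l\subseteq\mathbb Z_K$, disjoint from the sets of its neighbors;
- a phase $\theta_l$ on the grid of spacing $1/M$ in $\mathbb R/K\mathbb Z$;
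- its activity bit $\sigma_l$.

Let $\chi_i(\theta)$ be the minimum of 1 and $\delta^{-1}$ times the distance from $\theta$ to the complement of the arc $(i,i+1)$. Define
$$
p_l=(1-\delta)\max_{i\in x_l}\ \min_{k\in N[l]}\chi_i(\theta_k)^2,
$$
with $p_l=0$ if $x_l$ is empty. Adjacent links cannot both have $p_l>0$. The function $\sqrt{p_l}$ is $\delta^{-1}$-Lipschitz in each phase.

Let $B_p$ be the product Bernoulli law with means $p_l$. Set $\pi(x,\theta,\sigma)=\rho(x,\theta)B_p(\sigma)$, where
$$
\rho(x,\theta)\propto\exp\Big\{V\sum_l\tilde U(|x_l|/K)-J\sum_{l\sim k}|\theta_l-\theta_k|\Big\}.
$$
The last sum is over edges and uses circular distance.

Each link resamples $\sigma_l$ from its Bernoulli law at rate 1. It proposes each one-element change of $x_l$ at rate 1, and each move $\theta_l\pm1/M$ at rate $M^2$. Proposals are accepted by the Metropolis rule for $\pi$. This chain is reversible, and its rates depend only on states within two hops. It is irreducible on the support of $\pi$, through the states with $\sigma=0$.

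*Efficiency.* Under $\rho$, the sets and the phases are independent. The vector $(|x_l|/K)_l$ is feasible. By Lemma 1, it is within $\delta L$ of $\bar\gamma$ in $\ell^1$, except with probability $2^{KL}e^{-V\kappa L}$. This is at most $\delta$ for large $V$.

Next, compare with the configurations whose phases all lie in one arc of length $\delta^2/\Delta$. For large $J$,
$$
\rho\Big\{\sum_{l\sim k}|\theta_l-\theta_k|>\delta^2L\Big\}\le(K\Delta/\delta^2)^Le^{-J\delta^2L/2}\le\delta.
$$
Outside this event, all but $2\delta L$ links have phase within $\delta$ of all their neighbors.

Let a bar denote the average over the $KM$ common rotations of the phases. The links just described satisfy $\big|\bar p_l-|x_l|/K\big|\le6\delta$. Altogether,
$$
\frac1L\sum_l\mathbb E|\bar p_l-\bar\gamma_l|\le11\delta.\tag{6}
$$

*Fluctuations.* Take any $f$, extended by zero off the support of $\pi$, and put $G=\mathbb E[f\mid x,\theta]$. Let $R_l$ advance $\theta_l$ by $1/M$. We claim that
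$$
M^2\sum_l\|G\circ R_l-G\|_\rho^2\le C\,\mathcal E(f).\tag{7}
$$

Fix $(x,\theta)$ and $l$, and mark values after $R_l$ with a prime. The vectors $p$ and $p'$ differ only on $N[l]$. With $r=\min(p,p')$ taken coordinatewise,
$$
G'-G=(B_{p'}f'-B_rf')+B_r(f'-f)+(B_rf-B_pf).
$$
If $r\le u\le p$, then $B_u\le\delta^{-\Delta-1}B_p$, and the same holds with $p'$ in place of $p$. So the square of the middle term is at most
$$
C\sum_\sigma\min\big(B_p(\sigma),B_{p'}(\sigma)\big)\,(f'-f)^2.
$$

In the last term, change the means one at a time. Let $\nabla_kf$ be the difference of $f$ in $\sigma_k$. Coordinate $k$ contributes $(p_k-r_k)B_u(\nabla_kf)$ for some $r\le u\le p$, and $(p_k-r_k)^2\le4p_k/(\delta M)^2$. The square of the last term is therefore at most
$$
CM^{-2}\sum_{k\in N[l]}p_k(1-p_k)\,B_p\big[(\nabla_kf)^2\big].
$$
The first term is treated in the same way. Now $R_l$ changes $\rho$ by a factor of at most $e^{J\Delta/M}$. After multiplication by $M^2\rho$ and summation, these bounds are thus at most constant multiples of the phase and activity terms of $\mathcal E(f)$. This proves (7).

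Let $R=\prod_lR_l$, which preserves $\rho$. Since $M\ge L$, any partial product of the $R_l$ changes $\rho$ by a factor of at most $e^{J\Delta}$. By telescoping, Cauchy–Schwarz and (7),
$$
\|G-\bar G\|_\rho\le KM\,\|G\circ R-G\|_\rho\le CM\sum_l\|G\circ R_l-G\|_\rho\le C\sqrt{L\,\mathcal E(f)}.
$$
Averaging over rotations is an orthogonal projection in $L^2(\rho)$. Hence
$$
\big|\langle\sigma_l-\bar p_l,f\rangle_\pi\big|=\big|\mathbb E[p_l(1-p_l)\nabla_lf]+\langle p_l,G-\bar G\rangle_\rho\big|\le C\sqrt{L\,\mathcal E(f)}.
$$
By (5) and (6), $\operatorname{err}(T)\le11\delta+\sqrt{CL/T}$. This completes (b).

**Step 7: upper bounds in (c) and (d).** For (c), give each link a private Poisson clock of integer rate $r$. Run Algorithm 1 with $r$ ticks in place of one time unit. At each tick, the link records its busy bit and whether it has started a packet since the previous tick, and it keeps $Kr$ records. This chain is finite and uses carrier sensing only. Its packets have mean length 1.

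Drive this chain and Algorithm 1 from empty memories, by thinning the same Poisson process of candidate starts. A bounded interval contains finitely many candidates, and almost surely no two of their times differ by an integer. By the law of large numbers for the clocks, the two systems accept the same candidates with probability tending to 1 as $r\to\infty$, and the packet lengths tend to 1.

Both systems reach the empty state within time $K+3$ with a probability bounded below, uniformly in the initial state and in large $r$. Their convergence to steady state is therefore uniform in $r$, and the stationary values of $\operatorname{err}(K)$ converge. Theorem 1 now gives (c).

For (d), part (b) covers $\Sigma_0\le L^{-2}$. Otherwise let $\beta=\sqrt{\Sigma_0}/2$. Arrange $m_1,\dots,m_K$ from Lemma 1 at equal distances on a ring of $2KL$ states. Between consecutive ones, switch the old links off and then the new links on, at most one link per step.

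Let $\pi$ spread mass $1-\delta$ evenly over the $K$ marked states, and mass $\delta$ evenly over the ring. From state $i$, jump to $i\pm1$ at rate $j_\pm/\pi_i$, where $j_\pm=(1\pm\beta)/(4K)$. Then $\pi$ is stationary and the total jump rate is $L$. The long-run rates are within $2\delta L$ of $\bar\gamma$ in $\ell^1$. The dissipation is $\beta\log\frac{1+\beta}{1-\beta}\le\Sigma_0$.

For $g=\sigma_l-\gamma_l$, define
$$
v_i=\frac1{j_+}\sum_{k\ge0}(j_-/j_+)^k\,\pi_{i-k}\,g_{i-k}.
$$
Then $j_+v_i-j_-v_{i-1}=\pi_ig_i$ and $\sum_iv_i=0$. So the $v_i$ are the increments $\varphi_{i+1}-\varphi_i$ of a solution of $Q\varphi=g$. We have $\|v\|_1\le2K/\beta$. We also have $\|v\|_\infty\le C$, because $2KL\beta\ge1$.

Consequently, $\int_0^Tg$ is the sum of a term bounded by $C/\beta$ and a martingale of variance $T(j_++j_-)\sum_iv_i^2\le CT/\beta$. The horizon is $O(1/\beta)$, and Theorem 2 is proved. ∎

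Step 4 uses only the two conclusions of Lemma 2. These are classical for CSMA with fixed exponential back-off rates and any packet-length distribution [12]. So the exponential lower bound also covers the limit point of the adaptive algorithm of [1], and every other fixed tuning of CSMA, at the same normalization of time.

## IV. Short-term fairness vs. memory

The protocol in Theorem 2(c) spends many states on accurate timers. On dense networks the number of states must grow, whether or not the protocol is reversible.

**Theorem 3.** *There is an absolute constant $C$ with the following property. On the complete bipartite network with $n$ links per side and $L=2n\ge C$, every scheduler that uses carrier sensing only and has at most $s\ge2$ states per link satisfies*
$$
T_{1/100}\ge L^{-4}\exp\big(s^{-Cs}L\big).
$$

*Proof.* The channel changes sides only when $n$ independent links are all off together. We first show that a link with few states cannot time this well.

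**Step 1.** Put $c_s=(8s)^{-16s-1}$.

**Lemma 4 (No sharp switch-off).** *For a Markov chain with at most $s$ states, let $p(t)$ be the probability of being in a given set at time $t$. If $\int_0^\tau p\ge\tau/2$, then $p(\tau)\ge c_s$.*

Some state $z$ of the set has expected occupation time at least $\tau/(2s)$ in $[0,\tau]$. So $z$ is hit by time $\tau$ with probability at least $1/(2s)$. Let $f(t)$ be the probability of being at $z$ at time $t$ when started from $z$. We bound $f$ from below by Schnirelmann's sumset argument. Bounds of this kind are familiar from the theory of $p$-functions [17].

The expected time spent at $z$ in any interval of length $u$ is at most $\int_0^uf$. Covering $[0,\tau]$ by such intervals gives $\int_0^uf\ge u/(4s)$ for all $u\le\tau$. Let $\alpha=1/(8s)$. The closed set $E=\{f\ge\alpha\}$ then contains 0 and fills at least a fraction $\alpha$ of every such $[0,u]$.

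Let $kE$ be the $k$-fold sumset. Its complement in $[0,u]$ consists of intervals whose left endpoints lie in $kE$. Adding $E$ covers at least a fraction $\alpha$ of each. So the complement has measure at most $(1-\alpha)^ku$, which is less than $u/2$ for $k=8s$.

For this $k$, there is $v$ with both $v$ and $u-v$ in $kE$. Since $f(t+t')\ge f(t)f(t')$, we get $f(u)\ge\alpha^{16s}$ for all $u\le\tau$. Conditioning on the first visit to $z$ proves Lemma 4.

**Step 2.** Here $\bar\gamma_l=1/2$. Suppose that $\operatorname{err}(T)\le1/100$. A *busy period* is a maximal interval during which some link is on. It involves only one side, and busy periods begin at rate at most $L$.

- A window inside one busy period has error at least $1/4$. So periods longer than $2T$ take up at most $8\%$ of the time.
- Periods shorter than $1/(4L)$ take up at most $25\%$ of the time.
- The number of active links is at most $n$ and has mean at least $0.98n$. So silence, together with periods that average at most $0.9n$ active links, takes up at most $20\%$ of the time.

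Call the remaining periods *productive*. They take up more than a quarter of the time, so they begin at rate at least $1/(8T)$.

Condition on the state at the start of a busy period, and count time from there. Until the period ends, the $n$ links of its side evolve independently with rates $q_l^0$. Continue these independent chains for all time, and let $p_l(t)$ be their probabilities of being on.

Call $\tau$ *covered* if $\sum_l\int_0^\tau p_l\ge\frac34n\tau$. At a covered time, at least $n/2$ links satisfy the hypothesis of Lemma 4.

Take a geometric grid of ratio $1.05$ on $[1/(4L),2T]$. A productive period of length $\tau$ has a grid point $u$ with $u\le\tau\le1.05u$. Over $[0,u]$, it averages at least $0.85n$ active links. If $\tau$ is not covered, the expectation of this average is below $0.8n$. By Hoeffding's inequality, such a deviation has probability at most $e^{-n/200}$ for each grid point.

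Now let $R=e^{c_sn/4}$. The switching times of one link are independent of the other links. So the probability that the period ends at a covered time, at one of the first $R$ switches of some link, is at most $nR(1-c_s)^{n/2-1}$. Periods containing more than $R$ switches begin at rate at most $2L/R$. Combining these estimates,
$$
\frac1{8T}\le L\Big(O\big(\log(2+LT)\big)e^{-n/200}+nR(1-c_s)^{n/2-1}\Big)+\frac{2L}R.
$$
If $T<L^{-4}R$, the right side is $O(L^3/R)$, which is a contradiction for large $L$. Hence $T\ge L^{-4}e^{c_sL/8}$. ∎

When $U(0)$ is finite, Algorithm 1 has a horizon independent of $L$ on these same networks. We do not know whether, at bounded degree, Theorem 2(c) can be achieved with a number of local states independent of $L$.
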